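\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}[2]{D(#1\,\|\,#2)}

\title{The Exact Bit Cost of Quantized Johnson--Lindenstrauss Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantized Johnson--Lindenstrauss (QJL) transforms store each key in a few bits and estimate its inner product with a floating-point query. Their bit count is known to have the optimal order of magnitude. That order stays the same when the query is quantized too, so it does not tell us what the asymmetric design gains.

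We determine the optimal error, to within a factor $1+o(1)$, for both designs and for everything between them. Let unit keys in $\R^d$ receive $m=O(d)$ bits each and let the query receive $m'\ge m$ bits. As $m\to\infty$ and $\varepsilon,\delta\to0$, the least error that any method can guarantee for $n$ keys with probability $1-\delta$ is
\[
\varepsilon\sim\sqrt{2\Bigl(\frac1J-\frac1d\Bigr)\log\frac n\delta},
\qquad
J=\max_{0<\ell\le d}\ \ell\,(1-4^{-m/\ell})(1-4^{-m'/\ell}).
\]
The main result is the lower bound, which allows arbitrary encoders and decoders. In high dimension, holding the query to the same budget as the keys multiplies the necessary number of bits by $2.455\ldots$, and plain one-bit QJL needs fewer bits per key than every such symmetric method. The same technique determines the weak-correlation limit of Gaussian testing against independence with two-sided compression.
\end{abstract}

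\section{Introduction}

Vector quantization lets a transformer hold a long key--value (KV) cache, and a vector database hold a large index, in a small fraction of the memory that floating-point vectors need. In both settings the stored keys are used through their inner products with a query, and one query meets a very large number $n$ of keys. A single bad estimate can put the wrong key on top. The quantity to control is therefore the largest of $n$ errors.

The QJL transform~\cite{qjl} stores $m$ signs of Gaussian projections of each key. It attains error $\varepsilon$ on all keys, with probability $1-\delta$, using $m=O(\varepsilon^{-2}\log(n/\delta))$ bits. Korakitis and Nakos~\cite{kn} recently gave variants that run in $O(d\log d)$ time. They ask how far keys and queries can be compressed, and, like QJL, they leave the query unquantized so that the estimator is unbiased. This raises a more basic question: \emph{with $m$ bits for each key and $m'$ bits for the query, what is the smallest error that any method can guarantee, and how much of it is caused by quantizing the query?}

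Bounds up to constant factors cannot answer this, since they coincide for $m'=m$ and $m'=\infty$. Sharp results exist for the mean squared error~\cite{op}, and for the error probability of correlation tests in which one side is uncompressed~\cite{st}. The remaining case combines small failure probabilities with two compressed inputs. It is closely tied to hypothesis testing with two-sided compression~\cite{han}, for which the known inner and outer bounds do not match~\cite{wo,ppm}.

\paragraph{Our contributions.}
We answer the question for small $\varepsilon$ and $\delta$, for any bounded number of key bits per coordinate. Theorem~\ref{thm:lower} is a lower bound for all sketches, whether or not they are linear, unbiased or efficient. Theorem~\ref{thm:upper} gives a matching sketch. Its encoder runs in $O(d)$ time when $m\ge d$, and in $O(d\log m)$ time when $m\le d^{1/2-\Omega(1)}$, which is nearly the range of the permutation-based construction of~\cite{kn}.

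For $d\gg m$, Table~\ref{tab} shows the consequences. The asymmetry of QJL has a benefit beyond unbiasedness: no choice of rotation, codebook or decoder lets a symmetric sketch match it.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Sketch & Query bits & $C$ & Status\\
\midrule
Signs on both sides~\cite{charikar} & $m$ & $\tfrac12\pi^2\log2\approx3.42$ & sufficient\\
Best possible & $m$ & $2.455\ldots$ & necessary and sufficient\\
QJL~\cite{qjl} & $\infty$ & $\pi\log2\approx2.18$ & sufficient\\
Best possible & $4m$ & $1.46\ldots$ & necessary and sufficient\\
Best possible & $\infty$ & $1$ & necessary and sufficient\\
\bottomrule
\end{tabular}
\caption{Bits per key, $m\sim C\varepsilon^{-2}\log_2(n/\delta)$, when $d/m\to\infty$.}
\label{tab}
\end{table}

Theorem~\ref{thm:mi} bounds the mutual information between arbitrary codes of two weakly correlated Gaussian vectors. Its error term per coordinate does not depend on the dimension. This identifies the leading term of the two-sided testing exponent, and it limits the number of keys among which a quantized query can find its match.

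\subsection{Related Work}

\paragraph{Quantized sketches.}
RaBitQ~\cite{rabitq} and TurboQuant~\cite{turbo} attain the optimal order of error with a dense rotation. Hadamard-based replacements are analyzed in~\cite{benbasat,feng,lmw,kn}. The closest work to ours is that of Ordentlich and Polyanskiy~\cite{op}, who found the optimal \emph{mean squared} error for multiplying independent Gaussian vectors quantized at equal rates. The function $J$ for $m=m'$ comes from their work, as does the idea of discarding coordinates below about $0.906$ bits per coordinate. Our matching sketch follows their design, with the dithered lattice quantizer of Zamir and Feder~\cite{zf}, and we add a tail analysis. Their converse gives no information about small failure probabilities.

\paragraph{Lower bounds.}
The optimal order of the bit count is given by~\cite{jw,ak}, and the sharp dimension of unquantized JL maps by~\cite{bgk}. With one side uncompressed, sharp constants are known for the mean squared error~\cite{hlps,bbk} and for correlation testing~\cite{st}. The constant in the last row of Table~\ref{tab} agrees with~\cite{st}. Testing against independence was solved for one compressed side by Ahlswede and Csisz\'ar~\cite{ac}. The two-sided problem goes back to Han~\cite{han} and reappears as pattern recognition~\cite{wo} and biclustering~\cite{ppm}. Dikshtein, Ordentlich and Shamai~\cite{dos} study its single-letter version, including weak correlation. To our knowledge, a sharp converse that is uniform in the dimension was not known.

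\paragraph{Techniques.}
We borrow two tools. One is the triangular transport map, together with the entropy estimate behind Talagrand's inequality~\cite{tal}; see~\cite{bwo} for another use of transport in a network converse. The other is to stabilize a conditional mean by revealing a weak Gaussian observation, as in stochastic localization~\cite{eldan,em}.

\section{Preliminaries}

\subsection{Notation}

Vector norms are Euclidean, and logarithms are natural unless a base is shown. We write $\gamma_\theta=\mathcal N(\theta,I_d)$ and $\gamma=\gamma_0$. Relative entropy is $\KL{\cdot}{\cdot}$, mutual information is $I(\cdot\,;\cdot)$, and $W_2$ is the quadratic Wasserstein distance. Let $\beta(R):=1-4^{-R}$, with $\beta(\infty)=1$, and define
\begin{equation}\label{eq:J}
J=J(d,m,m'):=\max_{0<\ell\le d}\ \ell\,\beta(m/\ell)\,\beta(m'/\ell),
\qquad
\sigma^2:=\frac1J-\frac1d,
\end{equation}
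where $\ell$ is real. Our asymptotic theorems concern arbitrary sequences of parameters with
\begin{equation}\label{eq:regime}
m\to\infty,\qquad \varepsilon\to0,\qquad \delta\to0,\qquad m=O(d),\qquad m\le m'\le\infty .
\end{equation}
The number $n\ge1$ of keys is unrestricted. Since
$\tfrac9{16}\min(m,d)\le J\le d\beta(m/d)\le2m\log2$,
in this regime
\begin{equation}\label{eq:orders}
J=\Theta(m),\qquad d-J=\Theta(d),\qquad \sigma^2=\Theta(1/m).
\end{equation}

\subsection{Sketches for Keys and Queries}

As in QJL, norms are stored separately, so we work with unit vectors.

\begin{definition}[Sketch]
A $(d,m,m')$-sketch consists of a key encoder that maps a unit vector $k\in\R^d$ to $m$ bits, a query encoder that maps a unit vector $q\in\R^d$ to $m'$ bits, and a decoder that maps the two codes to a number $\hat e(q,k)$. These measurable maps share a random seed and may use fresh coins at each call. If $m'=\infty$, the decoder receives $q$ itself.

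The sketch is $(n,\varepsilon,\delta)$-\emph{accurate} if, for all fixed unit vectors $q,k_1,\dots,k_n$, with $q$ encoded once,
\[
\Prob\Bigl[\max_{j\le n}\abs{\hat e(q,k_j)-\ip q{k_j}}>\varepsilon\Bigr]\le\delta .
\]
\end{definition}

\section{Optimal Quantized Johnson--Lindenstrauss Transforms}

We first explain the lower bound, then describe a sketch that attains it, and finally discuss the cost of that sketch. All proofs are in Appendix~\ref{app:proofs}.

\subsection{The Lower Bound}

\paragraph{First approach.}
One could lower-bound the variance of the error and hope that its tail is Gaussian. But the encoders are arbitrary, so no central limit theorem applies. An error of variance $\sigma^2$ could, as far as the variance shows, never exceed $2\sigma$.

\paragraph{Second approach.}
One could give the query to the decoder and use a one-way communication bound. This controls the tail, but it loses all dependence on $m'$.

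\paragraph{Moving inside the cells.}
Take independent Gaussian vectors $X,Y$ with codes $U,V$. We construct a change of measure that makes $X$ and $Y$ correlated and leaves both codes unchanged. The direction of the correlation is chosen after seeing the decoder's answer.

\begin{proposition}[Hidden correlation]\label{prop:hidden}
Suppose $\varepsilon\to0$, $\varepsilon^2d\to\infty$ and $d-J\ge\kappa d$ for a constant $\kappa>0$. Let $X,Y\sim\gamma$ be independent. Let $U=f(X)$ and $V=g(Y)$ have $m$ and $m'$ bits, let $\chi=\chi(U,V)\in\{\pm1\}$, and let $\mathcal B\subseteq\R^d$ satisfy $\gamma(\mathcal B)\to0$. Then
\[
\Prob\bigl[\chi\ip XY\ge\varepsilon d,\ Y\notin\mathcal B\bigr]
\ge\exp\Bigl(-(1+o(1))\frac{\varepsilon^2d^2}{2(d-J)}\Bigr),
\]
uniformly in $f$, $g$ and $\chi$.
\end{proposition}

The two vectors move in different ways. Inside its cell, $Y$ is the image of a standard Gaussian vector under a transport map. The average linear part $M$ of these maps has determinant at least $2^{-m'}$. We perturb that Gaussian vector using a sample from the key's cell. We then move $X$ by sampling it from a posterior distribution.

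Write $a$ for the conditional mean of $X$ and $w=d-\norm a^2+\norm{M^\top a}^2$. At strength $s$, the two moves shift the inner product by $sw$ and cost $s^2w/2$ in log-likelihood. The bit budgets force $\E w\ge d-J-o(d)$. Choosing $s=\varepsilon d/w$ gives the proposition. Comparing its bound with the probability $e^{-\varepsilon^2d/2}$ that independent vectors have correlation $\varepsilon$ gives our main theorem.

\begin{theorem}[Lower bound]\label{thm:lower}
In the regime \eqref{eq:regime}, every $(n,\varepsilon,\delta)$-accurate $(d,m,m')$-sketch satisfies
\[
\varepsilon^2\ge(2-o(1))\,\sigma^2\log\frac n\delta .
\]
\end{theorem}

\subsection{A Matching Sketch}

Project both vectors onto the same random subspace, whose dimension $\ell$ nearly attains the maximum in \eqref{eq:J}, and normalize them. Cut the results into blocks of constant length and round each block to a randomly rotated and shifted lattice. The key and the query use independent rotations and shifts. The estimate is the inner product of the two reconstructions.

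The projection contributes variance at most $1/\ell-1/d$ and the rounding contributes $1/J-1/\ell$, up to lower-order terms. Their sum is $\sigma^2$.

\begin{theorem}[Upper bound]\label{thm:upper}
Fix $\eta_0>0$. In the regime \eqref{eq:regime}, if
\[
\varepsilon^2\ge(2+\eta_0)\,\sigma^2\log\frac n\delta,
\]
then from some point in the sequence on there is an $(n,\varepsilon,\delta)$-accurate $(d,m,m')$-sketch. Decoding takes $O(m)$ time per key. Encoding takes $O(dm)$ time in general, $O(d)$ time if $m\ge d$, and $O(d\log m)$ time if $m\le d^{1/2-\Omega(1)}$.
\end{theorem}

\subsection{Time and Space Complexity}

We count real arithmetic operations, including rounding. The lattices require $O(m)$ stored numbers. A dense projection requires $O(dm)$ more, and none is needed when $m\ge d$. The hidden constants grow rapidly as $\eta_0\to0$, because the block length increases. The sketch shows that the lower bound is attained; we do not propose it as a practical quantizer.

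\section{The Main Application: KV-Cache Compression}

Let the keys and the query have norm $r$. The attention logits are $\ip q{k_j}/\sqrt d$. By Theorems~\ref{thm:lower} and~\ref{thm:upper}, in the regime \eqref{eq:regime} the best simultaneous bound on the $n$ logit errors is
\[
\alpha\sim r^2\sigma\sqrt{2\log(n/\delta)/d}.
\]
All softmax scores are then correct to within a factor $e^{\pm2\alpha}$. In particular, the union bound over the keys, used in~\cite{qjl,kn}, loses nothing in the leading term of the logit error.

With $b\ge1$ bits per key coordinate and $b'\ge b$ bits per query coordinate, the maximum in \eqref{eq:J} is at $\ell=d$, and
\[
d\sigma^2=\frac1{(1-4^{-b})(1-4^{-b'})}-1 .
\]
For one-bit keys this is $1/3$ with an exact query and $7/9$ with a one-bit query. At the other extreme, substituting $x=2m\log2/\ell$ in \eqref{eq:J} gives the following.

\begin{corollary}[The price of quantizing the query]\label{cor:price}
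Fix $\lambda\in[1,\infty]$. In the regime \eqref{eq:regime} with $m'=\lambda m$ and $d/m\to\infty$, the necessary and sufficient number of bits per key is
\[
m=(C_\lambda+o(1))\,\frac{\log_2(n/\delta)}{\varepsilon^2},
\qquad
C_\lambda=\inf_{x>0}\frac{x}{(1-e^{-x})(1-e^{-\lambda x})}.
\]
Here $C_\infty=1$ and $C_1=2.455\ldots$.
\end{corollary}

\section{Connection to Distributed Hypothesis Testing}

The same tools apply when the key and the query are random and correlated.

\begin{theorem}[Information between two codes]\label{thm:mi}
Let $X,N\sim\gamma$ be independent, and let $Y=\rho X+\sqrt{1-\rho^2}\,N$ with $0<\rho\le1/2$. For every $d$ and all functions $f,g$ with $m$ and $m'$ output bits,
\[
I\bigl(f(X);g(Y)\bigr)\le\frac{\rho^2}2\,J(d,m,m')+8\rho^3d .
\]
\end{theorem}

For fixed $d$, $f$ and $g$, the quadratic term can be obtained by a Taylor expansion. The content of the theorem is the remainder, which allows $d\to\infty$ at fixed $\rho$.

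Suppose two parties send $R$ and $R'$ bits per sample to a referee, who must distinguish correlation $\rho$ from independence. If the probability of missing the correlation tends to zero, then by data processing the false-alarm exponent is at most $\limsup I(f(X);g(Y))/d$. Han's inner bound~\cite{han,wo}, with Gaussian test channels on a fraction $t$ of the samples, achieves $-\frac t2\log(1-\rho^2\beta(R/t)\beta(R'/t))$. The optimal exponent is therefore
\[
\frac{\rho^2}2\,J(1,R,R')+O(\rho^3),
\]
uniformly in the two rates. Theorem~\ref{thm:mi} also limits retrieval from a random cache.

\begin{corollary}[Retrieval]\label{cor:retrieval}
Let $n$ keys be independent with law $\gamma$, and let the query be $\rho$-correlated, as above, with a uniformly chosen one. Encode each key with $m$ bits and the query with $m'$ bits. If some rule identifies the chosen key from all the codes with probability $1-\delta$, then
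\[
(1-\delta)\log n\le\tfrac12\rho^2J+8\rho^3d+\log2 .
\]
\end{corollary}

\section{Conclusion}

We determined the leading term of the best high-probability error of inner-product sketches as a function of the dimension and of both bit budgets. The result covers small errors, keys that are encoded separately, and queries that do not depend on the seed. The exact error exponent at a fixed $\varepsilon$ remains open.

\appendix
\section{Toolkit}

We use the following standard results. For $X\sim\gamma$ and a $d\times d$ matrix $K$ with $\norm K_{\rm op}<1$, write
\[
X_K:=KX+(I_d-KK^\top)^{1/2}N,
\]
where $N\sim\gamma$ is fresh. Thus $X_K\sim\gamma$.

\begin{theorem}[Transport and logarithmic Sobolev inequalities~\cite{tal,gross}]\label{thm:lsi}
Every probability measure $\nu$ on $\R^d$ satisfies $W_2(\nu,\gamma_\theta)^2\le2\KL\nu{\gamma_\theta}$. If $p=d\nu/d\gamma_\theta$ is smooth and positive, then $2\KL\nu{\gamma_\theta}\le\E_\nu\norm{\nabla\log p}^2$.
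\end{theorem}

We also use two elementary facts about relative entropy:
\begin{align}
\KL\nu\gamma&=\tfrac12\norm\theta^2+\KL\nu{\gamma_\theta}\quad\text{if $\nu$ has mean $\theta$},\label{eq:mean}\\
\E_\nu\abs{\log(d\nu/d\mu)}&\le\KL\nu\mu+1.\label{eq:abs}
\end{align}

\begin{theorem}[Linear response; see {\cite[Chapter 4]{janson}}]\label{thm:hermite}
For every $F\in L^2(\gamma;\R^d)$,
\[
\E[F(X_K)\mid X]=\E F(X)+\E[F(X)X^\top]\,KX+R(X),
\qquad
\E\norm{R(X)}^2\le\norm K_{\rm op}^4\,\E\norm{F(X)}^2 .
\]
\end{theorem}
\noindent This holds because the conditional expectation preserves each Hermite degree $j$ and has norm at most $\norm K_{\rm op}^j$ on it.

If $e$ is uniform on the sphere of radius $r$ in $\R^b$, then
\begin{equation}\label{eq:sphere}
\E\exp\ip\theta e\le\exp\bigl(r^2\norm\theta^2/(2b)\bigr).
\end{equation}

\begin{theorem}[JL maps~\cite{dg,al}]\label{thm:jl}
Let $P$ be $\sqrt{d/\ell}$ times the first $\ell$ rows of a uniformly random orthogonal matrix. For unit $x$ and $0<t<1/2$,
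$\Prob[\abs{\norm{Px}-1}>t]\le Ce^{-c\ell t^2}$,
with positive constants $C,c$. For $\ell\le d^{1/2-\Omega(1)}$, some random $\ell\times d$ matrix that can be applied in $O(d\log\ell)$ time satisfies a bound of the same form.
\end{theorem}

\begin{theorem}[Covering lattices~\cite{rogers}]\label{thm:rogers}
For every $\zeta>0$, all sufficiently large $b$ and every $\tau>0$, some lattice in $\R^b$ has covering radius $\tau\sqrt b$ and covolume at least $(2\pi e\tau^2)^{b/2}e^{-\zeta b}$.
\end{theorem}

\section{Detailed Proofs}\label{app:proofs}

\subsection{What the Bit Budgets Imply}

\begin{lemma}[Allocation]\label{lem:alloc}
If $r_i,r_i'\ge0$ satisfy $\sum_{i\le d}r_i\le m$ and $\sum_{i\le d}r_i'\le m'$, then
$\sum_{i\le d}\beta(r_i)\beta(r_i')\le J$.
If $d\le m\le m'$, the maximum in \eqref{eq:J} is attained at $\ell=d$.
\end{lemma}

\begin{proof}
For $m'=\infty$ both claims follow from the concavity of $\beta$. Otherwise let $\ell$ attain the maximum, and set
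\[
F(r,r'):=\beta(r)\beta(r'),\qquad p:=(m/\ell,m'/\ell),\qquad L(z):=F(z)-\ip{\nabla F(p)}z .
\]
The derivative of the objective in \eqref{eq:J} at $\ell$ is $L(p)$. Hence $L(p)\ge0$, with equality if $\ell<d$.

We claim that $p$ maximizes $L$ on $[0,\infty)^2$. In terms of $x=4^{-r}$ and $y=4^{-r'}$,
\[
\nabla F=(\log4)\,\bigl(x(1-y),\,y(1-x)\bigr).
\]
The equation $\nabla F=\nabla F(p)$ fixes $x-y$ and leaves a quadratic equation. If $p$ corresponds to $(x_0,y_0)$, the solutions are $(x_0,y_0)$ and $(1-y_0,1-x_0)$. At either one,
\begin{equation}\label{eq:crit}
L=(1-x)(1-y)\bigl(1-h(x)-h(y)\bigr),\qquad h(x):=\frac{x\log(1/x)}{1-x}>x .
\end{equation}
Thus $L(p)\ge0$ forces $x_0+y_0<1$, and then $L<0$ at the other solution. Since $L\le0$ on the axes and $L\to-\infty$ at infinity, the claim follows. Therefore
\[
\sum_iF(r_i,r_i')\le dL(p)+\ip{\nabla F(p)}{\ell p}=\ell F(p)=J .
\]
Finally, $h$ is increasing and $h(1/4)<1/2$. So when $d\le m\le m'$, formula \eqref{eq:crit} shows that the objective increases on $(0,d]$.
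\end{proof}

\begin{lemma}[Gaussian coordinates in the query's cell]\label{lem:transport}
Let $Y\sim\gamma$, and let $V=g(Y)$ have $m'<\infty$ bits. There are a function $G$ of $Y$ and maps $T_v:\R^d\to\R^d$ such that $G\sim\gamma$ is independent of $V$, and $Y=T_V(G)$ almost surely. The matrix $M:=\E[YG^\top]$ satisfies $\norm M_{\rm op}\le1$ and $\det M\ge2^{-m'}$.
\end{lemma}

\begin{proof}
Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let $p_i$ and $F_i$ be the conditional density and distribution function of $Y_i$ given $(V,Y_{<i})$. Set $G_i:=\Phi^{-1}(F_i(Y_i))$. Given $(V,Y_{<i})$, the variable $G_i$ is standard normal. So $G\sim\gamma$ is independent of $V$, and $Y$ is recovered from $(V,G)$ one coordinate at a time by taking quantiles.

Cauchy--Schwarz gives $\norm M_{\rm op}\le1$. The matrix $M$ is triangular, because $G_j$ is independent of $Y_i$ for $j>i$. Conditionally on $(V,Y_{<i})$,
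\[
\E[Y_iG_i]=\int\E[G_i\mathbf 1_{\{Y_i>y\}}]\,dy
=\int\phi\bigl(\Phi^{-1}(F_i(y))\bigr)\,dy
\ge\E\frac{\phi(G_i)}{p_i(Y_i)} .
\]
On $\{V=v\}$ we have $\prod_ip_i(Y_i)=\prod_i\phi(Y_i)/\Prob[V=v]$. Since $G$ and $Y$ have the same law, Jensen's inequality gives
\[
\log\det M\ge\sum_i\E\log\frac{\phi(G_i)}{p_i(Y_i)}=-H(V)\ge-m'\log2,
\]
where $H$ is Shannon entropy.
\end{proof}

For $m'=\infty$ we take $V=Y$, $T_v\equiv v$ and $M=0$, with $G$ an independent Gaussian vector.

\begin{lemma}[Stabilizing the key's cell]\label{lem:pin}
Let $X\sim\gamma$, let $U=f(X)$ have $m$ bits, and let $0<s_0\le1/2$. There is a variable $\bar U=(U,W)$, where $W$ is a function of $X$ and independent noise, such that $a:=\E[X\mid\bar U]$ has the following properties. For every $K$ with $\norm K_{\rm op}\le s_0$,
\begin{align}
\E\norm{\E[X\mid\bar U,X_K]-a}^2&\le4s_0d,\label{eq:pin1}\\
\E\,\KL{\operatorname{Law}(X_K\mid\bar U)}{\gamma_{Ka}}&\le6s_0^3d.\label{eq:pin2}
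\end{align}
Moreover, for $M$ as in Lemma~\ref{lem:transport},
\begin{equation}\label{eq:pin3}
\E\norm a^2-\E\norm{M^\top a}^2\le J+s_0d .
\end{equation}
\end{lemma}

\begin{proof}
Let $W_\tau:=\sqrt\tau X+N'$, with $N'\sim\gamma$ independent. Two such observations with independent noise and parameters $\tau,\tau'$ are equivalent to one with parameter $\tau+\tau'$. So $\psi(\tau):=\E\norm{\E[X\mid U,W_\tau]}^2$ is nondecreasing, with values in $[0,d]$. Among the values $\tau=2js_0^2$ with $0\le j<\lfloor1/(2s_0)\rfloor$, one has
$\psi(\tau+2s_0^2)-\psi(\tau)\le4s_0d$.
Take $W=W_\tau$, and note that $\tau\le s_0$.

The vector $X_K$ can be generated from a fresh observation with parameter $2s_0^2$: multiply it by $K/(\sqrt2s_0)$ and add independent Gaussian noise. This is possible because $KK^\top/(2s_0^2)\preceq I_d-KK^\top$. Conditional Jensen now gives \eqref{eq:pin1}.

Put $\Sigma:=I_d-KK^\top$ and $\tilde a:=\E[X\mid\bar U,X_K]$. The gradient of the log-density of $\operatorname{Law}(X_K\mid\bar U)$ relative to $\gamma_{Ka}$, evaluated at $X_K$, is
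\[
-\Sigma^{-1}(X_K-K\tilde a)+(X_K-Ka)=K(\tilde a-a)-(\Sigma^{-1}-I_d)(X_K-K\tilde a).
\]
Here $\norm{\Sigma^{-1}-I_d}_{\rm op}\le2s_0^2$. Also $X_K-K\tilde a$ is a conditional expectation of $\Sigma^{1/2}N$, so its mean squared norm is at most $d$. The gradient therefore has mean squared norm at most $8s_0^3d+8s_0^4d\le12s_0^3d$. Theorem~\ref{thm:lsi} gives \eqref{eq:pin2}.

Let $A:=\E[aa^\top]$. The covariance of $X-a$ is $I_d-A$, so the Gaussian maximum-entropy bound gives
\[
-\tfrac12\log\det(I_d-A)\le I(\bar U;X)\le m\log2+\tfrac12s_0d .
\]
Hence the eigenvalues of $A$ are $\beta(r_i)$ with $\sum r_i\le m+s_0d/(2\log2)$. By Lemma~\ref{lem:transport}, the eigenvalues of $I_d-MM^\top$ are $\beta(r'_i)$ with $\sum r'_i\le m'$. The left side of \eqref{eq:pin3} equals $\operatorname{tr}(A(I_d-MM^\top))$. By von Neumann's trace inequality this is at most $\sum\beta(r_i)\beta(r'_i)$, with both lists sorted. Apply Lemma~\ref{lem:alloc}, and note that $J$ is $(2\log2)$-Lipschitz in $m$.
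\end{proof}

\subsection{Hidden Correlation}

\begin{proof}[Proof of Proposition~\ref{prop:hidden}]
Fix $0<\eta\le\kappa/4$. Implicit constants may depend on $\eta$ and $\kappa$, but not on $f$, $g$ or $\chi$. Take $T_v$, $G$ and $M$ from Lemma~\ref{lem:transport}. Take $\bar U$ and $a$ from Lemma~\ref{lem:pin} with $s_0:=2\varepsilon/\kappa$.

\paragraph{Step 1: Choose the strength.}
Let
\[
w:=d-\norm a^2+\norm{M^\top a}^2,
\]
a function of $\bar U$. We have $w\le d$, and $\E w\ge d-J-s_0d$ by \eqref{eq:pin3}. Thus
$\Prob[w\ge d-J-\eta d]\ge\eta-s_0\ge\eta/2$.
This range of values is covered by at most $1/\eta$ intervals of length $\eta d$. So there is $w_*\in[d-J-\eta d,d]$ with
\[
\Prob[w_*\le w\le w_*+\eta d]\ge\eta^2/2 .
\]
Set
\[
s:=\frac{\varepsilon d}{w_*-\eta d}\in[\varepsilon,s_0],\qquad K:=sM^\top,\qquad Z:=X_{sI_d}.
\]
Let $\mu$, $\nu_Z$ and $\nu_K$ be the conditional laws of $X$, $Z$ and $X_K$ given $\bar U$.

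\paragraph{Step 2: Fix a typical key cell.}
Let $b_v:=\E T_v(G)$ and $M_v:=\E[T_v(G)G^\top]$, so that $\E M_V=M$. By Theorem~\ref{thm:hermite}, for either sign,
\begin{equation}\label{eq:response}
\E[T_v(\pm X_K)\mid X]=b_v\pm M_vKX+R_{v,\pm}(X),
\qquad \E\norm{R_{V,\pm}(X)}^2\le s^4d .
\end{equation}
Each of the following bounds holds on average over $u$. This follows from Gaussian moments, \eqref{eq:pin1}, \eqref{eq:pin2}, \eqref{eq:response}, and the fact that $T_V(\pm X_K)\sim\gamma$, respectively.
\begin{align}
\E[(\norm X^2-d)^2\mid\bar U=u]&=O(d),\label{eq:g1}\\
\E[\norm{\E[X\mid\bar U,Z]-a}^2\mid\bar U=u]&=O(\varepsilon d),\label{eq:g2}\\
\KL{\nu_Z}{\gamma_{sa}}+\KL{\nu_K}{\gamma_{Ka}}&=O(\varepsilon^3d),\label{eq:g3}\\
\E[\norm{R_{V,\pm}(X)}^2\mid\bar U=u]&=O(\varepsilon^4d),\label{eq:g4}\\
\Prob[T_V(\pm X_K)\in\mathcal B\mid\bar U=u]&=O(\gamma(\mathcal B)).\label{eq:g5}
\end{align}
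By Markov's inequality, after enlarging the constants they all hold, together with $w_*\le w\le w_*+\eta d$, on a set of values $u$ of probability at least $\eta^2/4$. Fix such a $u$ from now on. Then $a$ and $w$ are constants, $\chi$ is a function of $V$, and $\norm a^2=O(d)$ by \eqref{eq:g1}.

\paragraph{Step 3: Change the measure.}
We define a law $Q$. Draw $V$ from its original distribution, and independently draw $\Gamma\sim\nu_K$. Put
\[
Y:=T_V(\chi\Gamma),\qquad Y':=\chi Y .
\]
By \eqref{eq:mean} and \eqref{eq:g3}, both $\KL{\nu_K}\gamma$ and $\KL{\nu_Z}\gamma$ are $O(\varepsilon^2d)$. If $\Gamma$ had law $\gamma$, so would $Y$. By data processing, the law of $Y$ therefore has relative entropy $O(\varepsilon^2d)$ with respect to $\gamma$. Multiplication by $\chi$ adds at most $\log2$, as one sees by comparing $\chi$ with an independent uniform sign.

By Theorem~\ref{thm:lsi} and the triangle inequality for $W_2$, there is a Markov kernel that generates $Z\sim\nu_Z$ from $Y'$ with
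\begin{equation}\label{eq:close}
\E_Q\norm{Y'-Z}^2=O(\varepsilon^2d).
\end{equation}
Draw $Z$ from this kernel. Finally, draw $X$ from its posterior law given $\bar U=u$ and $Z$. Under $Q$ we then have $X\sim\mu$ and $Z=sX+\sqrt{1-s^2}N$, with $N\sim\gamma$ independent of $X$.

Define a reference law $P$ in the same way, with the same kernel, except that $\Gamma\sim\gamma$ and that $X\sim\mu$ is independent of everything else. Under $P$, the pair $(X,Y)$ has its original law given $\bar U=u$, and $V=g(Y)$. The likelihood ratio is
\begin{equation}\label{eq:lr}
\frac{dQ}{dP}=\frac{(d\nu_K/d\gamma)(\Gamma)}{(d\nu_Z/d\gamma)(Z)}\,\Lambda(X,Z),
\end{equation}
where $\Lambda(x,\cdot)$ is the density of $\mathcal N(sx,(1-s^2)I_d)$ relative to $\gamma$.

\paragraph{Step 4: Compute the shift.}
Let $S:=\chi\ip XY=\ip X{Y'}$. Given $Z$, the vectors $X$ and $Y'$ are independent under $Q$. By \eqref{eq:g1}, \eqref{eq:g2}, \eqref{eq:close} and Cauchy--Schwarz,
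\begin{align*}
\E_QS&=\E_Q\ip XZ+\E_Q\ip{\E_Q[X\mid Z]}{Y'-Z}\\
&=sd+\ip a{\E_QY'}-s\norm a^2+o(\varepsilon d).
\end{align*}
Let $\tilde X\sim\mu$ be independent of $V$. Since $\chi^2=1$, equation \eqref{eq:response} gives
\[
\ip a{\E_QY'}=\E[\chi\ip a{b_V}]+\ip a{MKa}+\E[\chi\ip a{R_{V,\chi}(\tilde X)}].
\]
Since $b_V$ is a conditional mean of a standard Gaussian vector, the first term has absolute value at most $\norm a=O(\sqrt d)=o(\varepsilon d)$. The second term equals $s\norm{M^\top a}^2$. The third is $O(\varepsilon^2d)$ by \eqref{eq:g4}. Hence
\[
\E_QS=sw+o(\varepsilon d)\ge(1+\eta-o(1))\,\varepsilon d .
\]

By \eqref{eq:g1}, $\ip XZ$ is $O(\varepsilon d)$ in $L^2(Q)$. By \eqref{eq:g1}, \eqref{eq:close} and H\"older's inequality, $\ip X{Y'-Z}$ is $O(\varepsilon d)$ in $L^{4/3}(Q)$. For the event $\mathcal F:=\{S\ge\varepsilon d\}$ we obtain
\[
(\eta-o(1))\,\varepsilon d\le\E_Q[S\mathbf 1_{\mathcal F}]\le O(\varepsilon d)\,Q(\mathcal F)^{1/4}.
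\]
Thus $Q(\mathcal F)=\Omega(1)$. Also $Q(Y\in\mathcal B)=o(1)$, by \eqref{eq:g5}.

\paragraph{Step 5: Compute the cost.}
In this step all error terms are in $L^1(Q)$. With $\theta:=Ka$,
\[
\log\frac{d\nu_K}{d\gamma}(\Gamma)
=\tfrac12\norm\theta^2+\ip\theta{\Gamma-\theta}+\log\frac{d\nu_K}{d\gamma_\theta}(\Gamma).
\]
The last term is $O(\varepsilon^3d+1)$, by \eqref{eq:abs} and \eqref{eq:g3}. The middle term has $L^1$ norm at most
\[
\norm\theta\bigl(1+W_2(\nu_K,\gamma_\theta)\bigr)=O(\varepsilon\sqrt d+\varepsilon^{5/2}d).
\]
Both are $o(\varepsilon^2d)$. The same argument applies to $Z$, so
\[
\log\frac{d\nu_K}{d\gamma}(\Gamma)=\frac{s^2}2\norm{M^\top a}^2+o(\varepsilon^2d),
\qquad
\log\frac{d\nu_Z}{d\gamma}(Z)=\frac{s^2}2\norm a^2+o(\varepsilon^2d).
\]
Moreover,
\[
\log\Lambda(X,Z)=\frac{s^2}2(\norm X^2-\norm N^2)+s\sqrt{1-s^2}\ip XN-\frac d2\log(1-s^2)
=\frac{s^2d}2+o(\varepsilon^2d).
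\]
By \eqref{eq:lr}, we conclude that $\log(dQ/dP)=s^2w/2+o(\varepsilon^2d)$.

\paragraph{Step 6: Return to the original measure.}
By Steps 4 and 5, the event
\[
\mathcal F\cap\{Y\notin\mathcal B\}\cap\{\log(dQ/dP)\le s^2w/2+\eta\varepsilon^2d\}
\]
has $Q$-probability $\Omega(1)$. Therefore
\[
P(\mathcal F\cap\{Y\notin\mathcal B\})\ge\Omega(1)\,
\exp\Bigl(-\frac{\varepsilon^2d^2(w_*+\eta d)}{2(w_*-\eta d)^2}-\eta\varepsilon^2d\Bigr).
\]
Integrating over the admissible $u$ loses only the constant factor $\eta^2/4$. Constant factors are negligible because $\varepsilon^2d\to\infty$. Since $w_*\ge d-J-\eta d$ and $\eta$ was arbitrarily small, the proposition follows.
\end{proof}

\subsection{The Lower Bound for \texorpdfstring{$n$}{n} Keys}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that, along a subsequence and for a constant $c>0$,
\begin{equation}\label{eq:contra}
\varepsilon^2\le(2-c)\,\sigma^2\log(n/\delta).
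\end{equation}

\paragraph{Step 1: Reduce the parameters.}
Accuracy is preserved when $\varepsilon$ increases. The right side of \eqref{eq:contra} is $\omega(1/m)$, so we may assume that $\varepsilon^2m\to\infty$ while still $\varepsilon\to0$.

Let $L$ be a large integer constant. If $d>Lm$, restrict the sketch to a subspace of dimension $d_0=Lm$. Its parameters satisfy $J_0\le J$ and $J_0/d_0\le2/L$, so $\sigma_0^2\ge(1-2/L)\sigma^2$. After halving $c$, we may thus assume $d=\Theta(m)$. By \eqref{eq:orders}, Proposition~\ref{prop:hidden} now applies.

\paragraph{Step 2: Pass to a single key.}
Take $q$ uniform on the sphere. Given $q$, take $n$ independent uniform keys, each conditioned on $\abs{\ip q{k_j}}>\varepsilon$. By \eqref{eq:sphere}, the conditioning event for one key has probability $p\le2e^{-\varepsilon^2d/2}$, which does not depend on $q$.

Let $\xi$ denote the shared seed together with the query encoder's coins. Given $(\xi,q)$, the $n$ estimates fail independently, each with the same probability $\pi=\pi(\xi,q)$. Since $1-(1-\pi)^n\ge\frac12\min(n\pi,1)$, accuracy implies
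\[
\Prob[\pi>1/n]\le2\delta,\qquad\E[\pi\mathbf 1_{\{\pi\le1/n\}}]\le2\delta/n .
\]
Define $\mathcal B_\xi:=\{y\ne0:\pi(\xi,y/\norm y)>1/n\}$. With probability at least $1/2$ over $\xi$, we have $\gamma(\mathcal B_\xi)\le4\delta$.

\paragraph{Step 3: Compare the two bounds.}
Now let $X,Y\sim\gamma$ be independent, and run the sketch on $k=X/\norm X$ and $q=Y/\norm Y$. Set $\chi:=1$ if $\hat e(q,k)\le0$, and $\chi:=-1$ otherwise. If $\chi\ip qk>\varepsilon$, then $\abs{\ip qk}>\varepsilon$ and the estimate fails. Step 2 therefore gives
\begin{equation}\label{eq:up}
\Prob[\chi\ip qk>\varepsilon,\ Y\notin\mathcal B_\xi]\le p\,\frac{2\delta}n\le\frac{4\delta}n\,e^{-\varepsilon^2d/2}.
\end{equation}
Fix $\eta>0$. For every value of the seed and of all the coins with $\gamma(\mathcal B_\xi)\le4\delta$, apply Proposition~\ref{prop:hidden} with $(1+\eta)\varepsilon$ in place of $\varepsilon$. The event $\norm X\norm Y\ge(1+\eta)d$ has probability $e^{-\Omega(d)}$, which is negligible compared with $e^{-O(\varepsilon^2d)}$. So the left side of \eqref{eq:up} is at least
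\[
\exp\Bigl(-\bigl((1+\eta)^2+o(1)\bigr)\frac{\varepsilon^2d^2}{2(d-J)}\Bigr).
\]
We have $d^2/(d-J)-d=\sigma^{-2}=\Theta(d)$. Since $\eta$ is arbitrary, it follows that
$\log(n/\delta)\le(1+o(1))\varepsilon^2/(2\sigma^2)$,
which contradicts \eqref{eq:contra}.
\end{proof}

\subsection{The Matching Sketch}

\begin{lemma}[Block quantizer]\label{lem:quant}
Fix $\eta>0$ and a compact set of rates in $(0,\infty)$. Let $R$ be one of these rates, let $\ell\to\infty$, and put $\tau^2:=1/(\ell(4^R-1))$. There is a randomized quantizer that reconstructs each unit $x\in\R^\ell$ as $x+e$, where
\[
\norm e^2\le(1+o(1))\ell\tau^2,
\qquad
\E\exp\ip\theta e\le\exp(\tau^2\norm\theta^2/2)\quad\text{for all }\theta .
\]
Its code has at most $(1+\eta)R\ell$ bits with probability $1-e^{-\Omega(\ell)}$. Encoding and decoding take $O(\ell)$ time.
\end{lemma}

\begin{proof}
Choose a small constant $\zeta>0$, and then a large constant $b$. Padding with fewer than $b$ zeros changes nothing asymptotically, so assume that $b$ divides $\ell$. For each block $x_j$ of $b$ coordinates, let $\mathcal L_j$ be an independent, uniformly rotated and uniformly shifted copy of the lattice in Theorem~\ref{thm:rogers}. Let $z_j$ be the point of $\mathcal L_j$ nearest to $x_j$.

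The errors $z_j-x_j$ are independent. Each is uniform on a randomly rotated Voronoi cell, so it is spherically symmetric and has norm at most $\tau\sqrt b$. Together with \eqref{eq:sphere}, this proves both bounds on $e$.

Rank the points of $\mathcal L_j$ by norm. Put $t^2:=1/\ell+\tau^2$ and $\Theta_j:=\sum_{z\in\mathcal L_j}\exp(-\norm z^2/(2t^2))$. Then
\[
\operatorname{rank}(z_j)\le\Theta_j\exp\bigl(\norm{z_j}^2/(2t^2)\bigr),
\qquad
\E\Theta_j=\frac{(2\pi t^2)^{b/2}}{\operatorname{covol}\mathcal L_j}\le(t/\tau)^b\exp(\zeta b-b/2).
\]
By the bound on $\E\exp\ip\theta e$ and by Markov's inequality, with probability $1-e^{-\Omega(\ell)}$ we have both $\ip xe\le\zeta$ and $\prod_j\Theta_j\le\exp(\zeta\ell)\prod_j\E\Theta_j$. On this event $\norm{x+e}^2\le\ell t^2+2\zeta$, and so
\[
\sum_j\log\operatorname{rank}(z_j)\le\ell\log(t/\tau)+3\zeta\ell=\ell R\log2+3\zeta\ell .
\]

Let $B$ be a large constant depending on $b$ and $\zeta$. One flag bit records whether $\norm{z_j}\le B\tau$. If it is, we write the rank in Elias's code~\cite{elias}, which takes $(1+\zeta)\log_2\operatorname{rank}(z_j)+O_\zeta(1)$ bits. Only a constant number of lattice points must be enumerated. Otherwise we write the integer coordinates of $z_j$ in a lattice basis, which takes $O_b(\log(\norm{z_j}/\tau))\le\zeta\norm{z_j}^2/\tau^2$ bits. Since $\sum_j\norm{z_j}^2/\tau^2=O(\ell)$, the total is $R\ell+O(\zeta\ell)+O_\zeta(\ell/b)$ bits. This is at most $(1+\eta)R\ell$ for suitable $\zeta$ and $b$.
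\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The hypothesis implies $\varepsilon^2m\to\infty$. By a union bound, it suffices to construct, for each small constant $\eta>0$, a sketch such that every unit pair satisfies
\begin{equation}\label{eq:goal}
\Prob[\abs{\hat e(q,k)-\ip qk}>\varepsilon]\le\exp\bigl(-(1-O(\eta))\,\varepsilon^2/(2\sigma^2)\bigr).
\end{equation}

\paragraph{Step 1: Choose the parameters.}
Let $\ell_*$ attain the maximum in \eqref{eq:J}. Set
\[
\ell:=\lfloor\min(\ell_*,m/\eta)\rfloor,\qquad
R:=(1-\eta)m/\ell,\qquad
R':=\min\{(1-\eta)m'/\ell,\ 1/\eta\}.
\]
Since $\ell_*\ge J$, we have $\ell=\Theta(m)$, and both rates stay in a compact subset of $(0,\infty)$. Each modification changes the objective by a factor of at least $1-O(\eta)$. So $J':=\ell\beta(R)\beta(R')\ge(1-O(\eta))J$, and by \eqref{eq:orders},
\[
\bar\sigma^2:=1/J'-1/d\le(1+O(\eta))\sigma^2 .
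\]
Let $P$ be the dense projection of Theorem~\ref{thm:jl}, and put $x:=Pk/\norm{Pk}$ and $y:=Pq/\norm{Pq}$. Apply Lemma~\ref{lem:quant} independently to $x$ at rate $R$ and to $y$ at rate $R'$. Let $e,e'$ be the errors and $\tau,\tau'$ the parameters. The estimate is $\ip{x+e}{y+e'}$. A code exceeds its budget with probability $e^{-\Omega(m)}$, which is negligible in \eqref{eq:goal}; in that case the encoder outputs an arbitrary string.

\paragraph{Step 2: Bound the projection error.}
Let $\rho:=\ip qk$, and write
\[
k,\,q=\sqrt{(1+\rho)/2}\;v_1\pm\sqrt{(1-\rho)/2}\;v_2
\]
with $v_1,v_2$ orthonormal. Let $\Delta_{ij}:=\ip{Pv_i}{Pv_j}-\mathbf 1_{\{i=j\}}$. By Theorem~\ref{thm:jl} and polarization, the event $\mathcal G:=\{\max\abs{\Delta_{ij}}\le\varepsilon^{2/3}\}$ fails with probability $e^{-\Omega(\varepsilon^{4/3}m)}$, which is also negligible. On $\mathcal G$, a first-order expansion gives
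\[
\ip xy-\rho=(1-\rho^2)E_1+O(\varepsilon^{4/3}),
\qquad
E_1:=\tfrac12(\Delta_{11}-\Delta_{22})=\ip{Pu_+}{Pu_-},
\]
where $u_\pm:=(v_1\pm v_2)/\sqrt2$.

The matrix $\Pi:=(\ell/d)P^\top P$ is an orthogonal projection. Given $p:=\norm{\Pi u_+}^2$, the vector $\Pi u_+-pu_+$ is uniform on the sphere of radius $\sqrt{p(1-p)}$ in $u_+^\perp$. On $\mathcal G$ we have $p=(1+o(1))\ell/d$. Since $E_1=(d/\ell)\ip{\Pi u_+}{u_-}$, inequality \eqref{eq:sphere} gives, for every real $\lambda$,
\[
\E\bigl[\exp(\lambda(1-\rho^2)E_1)\mathbf 1_{\mathcal G}\bigr]
\le\exp\Bigl(\frac{\lambda^2}2\Bigl(\frac1\ell-\frac1d+o\Bigl(\frac1\ell\Bigr)\Bigr)\Bigr).
\]

\paragraph{Step 3: Bound the rounding error.}
Condition on $P$, and let $E_2:=\ip ey+\ip{x+e}{e'}$. For $\abs\lambda=O(\varepsilon\ell)$, averaging first over $e'$ and then over $e$ gives
\begin{align*}
\log\E\exp(\lambda E_2)
&\le\tfrac12\lambda^2\tau'^2\bigl(1+(1+o(1))\ell\tau^2\bigr)+\tfrac12\tau^2\norm{\lambda y+\lambda^2\tau'^2x}^2\\
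&=(1+o(1))\tfrac12\lambda^2\bigl(\tau^2+\tau'^2+\ell\tau^2\tau'^2\bigr).
\end{align*}
The last bracket equals $1/J'-1/\ell$, because $1+\ell\tau^2=1/\beta(R)$ and $1+\ell\tau'^2=1/\beta(R')$. The variance terms of Steps 2 and 3 thus add up to $(1+o(1))\bar\sigma^2$. Chernoff's bound with $\lambda=\pm\varepsilon/\bar\sigma^2$ proves \eqref{eq:goal}.

\paragraph{Step 4: Bound the running time.}
The projection takes $O(dm)$ time, and everything else takes $O(m)$ time. If $m\ge d$, then $\ell=d$ by Lemma~\ref{lem:alloc}, and we take $P=I_d$.

If $m\le d^{1/2-\Omega(1)}$, first apply the fast map of Theorem~\ref{thm:jl} with target dimension $d_1=\lceil m/\eta^3\rceil$, and normalize. This changes the inner product by at most $\eta\varepsilon$, except with probability $\exp(-\Omega(\varepsilon^2m/\eta))$, which is negligible for small $\eta$. Then run the sketch in dimension $d_1$ with the same $\ell,R,R'$. Its variance parameter is $1/J'-1/d_1\le\bar\sigma^2$, so \eqref{eq:goal} still holds. The time is $O(d\log m+m^2)=O(d\log m)$.
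\end{proof}

\paragraph{The baselines in Table~\ref{tab}.}
The QJL estimate has the law of
$\frac{\sqrt{\pi/2}}{m}\sum_{i\le m}(\rho\abs{A_i}+\sqrt{1-\rho^2}B_i)$,
where the $A_i,B_i$ are independent standard normal variables. This function is $\sqrt{\pi/(2m)}$-Lipschitz, so Gaussian concentration gives the tail $2\exp(-m\varepsilon^2/\pi)$. For signs on both sides, Hoeffding's inequality for the estimated angle gives $2\exp(-2m\varepsilon^2/\pi^2)$. A union bound yields the two constants.

\subsection{Information and Retrieval Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:mi}]
Let $U=f(X)$ and $V=g(Y)$. Take $G,M$ from Lemma~\ref{lem:transport}, and $\bar U,a$ from Lemma~\ref{lem:pin} with $s_0=\rho$. Both $V$ and $G$ are functions of $Y$, and they are independent. (For $m'=\infty$, the term involving $G$ below is zero.) Hence
\[
I(U;V)\le I(\bar U;V)\le I(\bar U;Y)-I(\bar U;G\mid V)\le I(\bar U;Y)-I(\bar U;G).
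\]
Since $Y=X_{\rho I_d}$, equations \eqref{eq:mean} and \eqref{eq:pin2} give
\[
I(\bar U;Y)\le\tfrac12\rho^2\E\norm a^2+6\rho^3d .
\]
By Theorem~\ref{thm:hermite}, $\E[G\mid\bar U]$ differs from $\rho M^\top a$ by a vector of mean squared norm at most $\rho^4d$. So \eqref{eq:mean} also gives
\[
I(\bar U;G)\ge\tfrac12\E\norm{\E[G\mid\bar U]}^2\ge\tfrac12\rho^2\E\norm{M^\top a}^2-\rho^3d .
\]
Subtracting and using \eqref{eq:pin3}, we obtain $I(U;V)\le\frac12\rho^2(J+\rho d)+7\rho^3d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:retrieval}]
Fix a value of the seed and coins for which the success probability is at least $1-\delta$. Let $j^*$ be the chosen index, let $U_1,\dots,U_n$ be the key codes, and let $V$ be the query code. Given $j^*=j$, the pair $(U_j,V)$ is independent of the other key codes, and the law of $V$ does not depend on $j$. Fano's inequality gives
\[
(1-\delta)\log n-\log2\le I(j^*;V\mid U_1,\dots,U_n)\le\frac1n\sum_{j\le n}I(U_j;V\mid j^*=j).
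\]
Theorem~\ref{thm:mi} bounds each term of the sum.
\end{proof}

\end{document}
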